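\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Af}{\A_\N}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sf}{\mathcal{S}(\Af)}
\newcommand{\Ssf}{\mathcal{S}_{\mathrm{s}}(\Af)}
\newcommand{\Sef}{\mathcal{S}_{\mathrm{e}}(\Af)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vphi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\linhull}{span}

\title{An Elementary Proof of the Ergodic Decomposition Formula for Process Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

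\begin{document}

\maketitle

\begin{abstract}
We consider the process dimension of classical processes over a finite alphabet
and of non-commutative processes over a finite-dimensional C*-algebra. L\"ohr,
Szko{\l}a and Ay showed that it is weak-$*$ lower semi-continuous and that, for
a stationary process, it is the sum of the dimensions of the ergodic components.
We give short, self-contained proofs of both theorems in their original
generality. The decomposition formula is read off from an enlargement of the
Hankel matrix of the process which has the same rank. The argument starts from
the definition of ergodic states as extreme points, and needs neither the
GNS-representation nor the orthogonality of the ergodic decomposition.
\end{abstract}

\section{Introduction}

One way to quantify the complexity of a stochastic process is to count the
linearly independent predictions of its future that observations of its past can
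produce. This number is the \emph{process dimension}. It is the size of the
smallest observable operator model (OOM) of the process (\cite{Jaeger}), and it
makes equally good sense for states on a quantum spin chain. There, the
translation invariant states of finite dimension are the \emph{finitely
correlated states} of Fannes, Nachtergaele and Werner (\cite{Fannes}).

In \cite{LSA}, L\"ohr, Szko{\l}a and Ay proved two theorems about this quantity
for chains with a finite-dimensional one-site algebra: it is lower
semi-continuous, and on translation invariant states it is additive over ergodic
components. The second is the deeper one. Its proof embeds the canonical model
into the GNS-Hilbert space and approximates vectors representing the components
by local observables. It then appeals to the orthogonality of the ergodic
decomposition, a result from the theory of asymptotically abelian systems
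(\cite[Sec.~4.1, 4.3.1]{BR}). A second argument in \cite{LSA}, for classical
processes only, goes through causal states and martingale convergence. We know
of no other proof of the general formula.

Here we replace the Hilbert space theory by one observation about matrices. The
dimension of a state $\vphi$ with ergodic decomposition $\nu$ is the rank of its
Hankel matrix, whose entries are $\int\psi(A\otimes B)\dd\nu(\psi)$. In an
ergodic state $\psi$, an extra observable $C$, averaged over positions far to
the left of $A$ or far to the right of $B$, just contributes the factor
$\psi(C)$. Hence we may adjoin rows and columns in which the integrand is
weighted by products of such factors, and the rank does not change. Weights that
single out the ergodic components then give the formula. Beyond linear algebra,
we only use weak-$*$ compactness and dominated convergence.

The ingredients have well-known origins. Describing a minimal dimension as a
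Hankel rank is standard in realisation theory; see \cite{CarlylePaz},
\cite[Sec.~2.1]{FLW} and, for spin chains, \cite{Fannes}. The factorisation just
mentioned is the textbook cluster property of ergodic states
(\cite[Sec.~4.3]{BR}), and we include its short proof. Related algebraic criteria
for ergodicity of finite-dimensional models are given in \cite{SJ, Wang}.
Products of the functions $\psi\mapsto\psi(C)$, with integrals obtained from
averaged correlations, appear in Ruelle's construction of the ergodic
decomposition (\cite[Ch.~6]{Ruelle}). The principle that past and future each
determine the ergodic component underlies D\k{e}bowski's decomposition of excess
entropy (\cite{Debowski}). Our contribution is the rank identity of
Lemma~\ref{lem:rank} and the resulting proof.

The paper is organised as follows. Section~2 recalls the definition of process
dimension and expresses it as a rank. Section~3 contains the proofs of both
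theorems, followed by their classical special cases.

\section{Non-Commutative OOMs and Hankel Matrices}

Throughout, $\A$ is a \emph{finite-dimensional} C*-algebra, and
$\Af:=\A^{\otimes\N}$ is the C*-algebraic tensor product, with unit $\one$. A
(non-commutative) process is an element of the state space $\Sf$, which carries
the weak-$*$ topology.

We call the elements of $\A^{\otimes m}$ \emph{words} of length $m$, where
$\A^{\otimes 0}:=\C$. Let $\W$ be the disjoint union of the $\A^{\otimes m}$,
$m\in\N_0$, and write $\one_m$ for the unit of $\A^{\otimes m}$. For a word $A$
of length $m$ and $X\in\Af$, the element $A\otimes X\in\Af$ has $A$ on the first
$m$ sites and $X$ on the remaining ones. Functionals $\rho\in\Af^*$ are evaluated
on words by $\rho(A):=\rho(A\otimes\one)$.

\begin{definition}
The \textbf{process dimension} of $\vphi\in\Sf$ is
$\dim(\vphi):=\dim(V_\vphi)\in\N\cup\{\infty\}$, where
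\[
	V_\vphi := \linhull\bigl\{\,\vphi(A\otimes\,\cdot\,) \bigm| A\in\W\,\bigr\}\subseteq\Af^*.
\]
The \textbf{Hankel matrix} of $\vphi$ is given by
$H_\vphi(A,B):=\vphi(A\otimes B)$ for $A,B\in\W$.
\end{definition}

As elementary tensors span $\A^{\otimes m}$, the space $V_\vphi$ is the vector
space of the canonical non-commutative OOM, and the definition agrees with
\cite[Def.~11, 13]{LSA}.

The rank of a possibly infinite matrix is the supremum, in $\N_0\cup\{\infty\}$,
of the sizes of its non-zero minors. It equals the dimension of the span of the
rows, and also that of the span of the columns. The rows of $H_\vphi$ list the
values of the functionals $\vphi(A\otimes\,\cdot\,)$ on words. By density, an
element of $\Af^*$ is determined by such values, and therefore
\begin{equation}\label{eq:hankel}
	\dim(\vphi)=\rank(H_\vphi).
\end{equation}
We also need the following property of the rank, where closures refer to
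entrywise convergence.
\begin{itemize}
	\item[(R)] \emph{Deleting a set of rows that lie in the closed linear span of
	the remaining rows does not change the rank. The same holds for columns.}
\end{itemize}
Indeed, either the remaining rows already have infinite rank, or their span is
finite-dimensional and hence closed.

\section{Properties of Process Dimension}

We begin with semi-continuity, which is immediate from \eqref{eq:hankel}.

\begin{theorem}[{\cite[Thm.~14]{LSA}}]\label{thm:lsc}
The map\/ $\vphi\mapsto\dim(\vphi)$ is weak-$*$ lower semi-continuous on\/ $\Sf$.
\end{theorem}
\begin{proof}
For $d\in\N$, we have $\dim(\vphi)\ge d$ if and only if some $d\times d$ minor
$\det\bigl(\vphi(A_i\otimes B_j)\bigr)_{i,j}$ is non-zero. Each minor is a
continuous function of $\vphi$, so this is an open condition.
\end{proof}

Now we turn to stationary processes. A functional $\rho\in\Af^*$ is
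\emph{translation invariant} if $\rho(\one_1\otimes X)=\rho(X)$ for all
$X\in\Af$. The translation invariant states form a convex set $\Ssf$. Its extreme
points are called \emph{ergodic}, and we denote their set by $\Sef$. An
\emph{ergodic decomposition} of $\vphi\in\Ssf$ is a Borel probability measure
$\nu$ on $\Sef$ with
\[
	\vphi(X)=\int\psi(X)\dd\nu(\psi)\qquad\text{for all } X\in\Af.
\]
Every $\vphi\in\Ssf$ has exactly one, but the proof below does not use this fact.
Because $\Sef$ is separable and metrisable, the support
$\supp(\nu)\subseteq\Sef$ has full measure.

\begin{theorem}[{\cite[Thm.~16]{LSA}}]\label{thm:ergdecomp}
If\/ $\nu$ is an ergodic decomposition of\/ $\vphi\in\Ssf$, then, in\/
$\N\cup\{\infty\}$,
\[
	\dim(\vphi)=\sum_{\psi\in\supp(\nu)}\dim(\psi).
\]
\end{theorem}

Every summand is at least $1$, so the sum is $\infty$ if the support is infinite.
It makes no difference if the support is taken in $\Ssf$ instead, because this
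only replaces it by its closure. We prepare the proof with two lemmas, the first
of which is well known.

\begin{lemma}[cluster property]\label{lem:cluster}
For\/ $\psi\in\Sef$ and\/ $A,B\in\W$,
\[
	\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\psi(A\otimes\one_k\otimes B)=\psi(A)\,\psi(B).
\]
\end{lemma}
\begin{proof}
By linearity, we may assume $0\le A\le\one_m$, where $m$ is the length of $A$.
Put $t:=\psi(A)$ and
$\rho_n:=\frac1n\sum_{k=0}^{n-1}\psi(A\otimes\one_k\otimes\,\cdot\,)$. For
$X\ge0$ we have $0\le A\otimes\one_k\otimes X\le\one_{m+k}\otimes X$, so
invariance of $\psi$ gives $0\le\rho_n\le\psi$. Moreover, $\rho_n(\one)=t$ and,
by telescoping,
\[
	\bigl|\rho_n(\one_1\otimes X)-\rho_n(X)\bigr|\le\tfrac2n\|X\|\qquad\text{for all } X\in\Af.
\]
Thus, for every weak-$*$ limit point $\rho$ of $(\rho_n)$, both $\rho$ and
$\psi-\rho$ are positive and translation invariant, with norms $t$ and $1-t$.
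This forces $\rho=t\psi$: trivially if $t\in\{0,1\}$, and otherwise because
$\psi=t\,\frac{\rho}{t}+(1-t)\frac{\psi-\rho}{1-t}$ is an extreme point. By
weak-$*$ compactness of the unit ball, $\rho_n\to t\psi$. Now evaluate at $B$.
\end{proof}

For $C\in\W$, define $\widehat C\colon\Sef\to\C$ by $\widehat C(\psi):=\psi(C)$.
Let $\F$ be the set of finite products of such functions, including the empty
product $1$. All elements of $\F$ are bounded and continuous.

\begin{lemma}[weighted Hankel matrix]\label{lem:rank}
Let\/ $\nu$ be an ergodic decomposition of\/ $\vphi\in\Ssf$. Then the matrix
\[
	G(f,A;\,g,B):=\int f(\psi)\,\psi(A\otimes B)\,g(\psi)\dd\nu(\psi),
\]
with row index\/ $(f,A)\in\F\times\W$ and column index\/ $(g,B)\in\F\times\W$,
has rank\/ $\dim(\vphi)$.
\end{lemma}
\begin{proof}
Let $C\in\W$, and apply Lemma~\ref{lem:cluster} to the pairs $(C,\,A\otimes B)$
and $(A\otimes B,\,C)$. By dominated convergence,
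\begin{align}
	G(f\widehat C,A;\,g,B)&=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}
		G(f,\,C\otimes\one_k\otimes A;\;g,B),\label{eq:rows}\\
	G(f,A;\,g\widehat C,B)&=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}
		G(f,A;\;g,\,B\otimes\one_k\otimes C).\label{eq:cols}
\end{align}
By \eqref{eq:rows} and induction on the number of factors of $f$, every row lies
in the closed span of the rows with $f=1$. Delete all other rows. In the same way,
\eqref{eq:cols} shows that every column of the resulting matrix lies in the
closed span of its columns with $g=1$. Delete all other columns. What remains is
$H_\vphi$, and the claim follows from (R) and \eqref{eq:hankel}.
\end{proof}

It remains to look at suitable submatrices of $G$. We find them by Lagrange
interpolation.

\begin{proof}[Proof of Theorem~\ref{thm:ergdecomp}]
Let $\psi_1,\ldots,\psi_r\in\supp(\nu)$ be distinct. For $i\ne j$, the states
$\psi_i$ and $\psi_j$ differ on some self-adjoint word $C_{ij}$. After
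subtracting a real multiple of the unit and rescaling, we have $\psi_i(C_{ij})=1$
and $\psi_j(C_{ij})=0$. The real-valued functions
$f_i:=\prod_{j\ne i}\widehat C_{ij}\in\F$ then satisfy
\[
	f_i(\psi_j)=\delta_{ij}.
\]
\begin{enumerate}
\item \emph{Finite support.} Take $\psi_1,\ldots,\psi_r$ to be all points of
	$\supp(\nu)$, and let $p_i:=\nu(\{\psi_i\})>0$. Then
	\[
		G(f_i,A;\,f_j,B)=\delta_{ij}\,p_i\,H_{\psi_i}(A,B).
	\]
	This submatrix of $G$ is block diagonal, with rank $\sum_i\dim(\psi_i)$.
	Hence Lemma~\ref{lem:rank} gives $\dim(\vphi)\ge\sum_i\dim(\psi_i)$. The
	reverse inequality holds because $H_\vphi=\sum_ip_iH_{\psi_i}$ and rank is
	subadditive.
\item \emph{Infinite support.} Now $r$ can be chosen arbitrarily large. The
	submatrix
	\[
		G(f_i,\one_0;\,f_j,\one_0)=\int f_if_j\dd\nu,\qquad 1\le i,j\le r,
	\]
	is positive definite. Indeed, if $c\in\mathbb{R}^r$ and $c_j\ne0$, the
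	continuous function $\sum_ic_if_i$ is non-zero at $\psi_j\in\supp(\nu)$, so
	its square has positive integral. By Lemma~\ref{lem:rank},
	$\dim(\vphi)\ge r$ for every $r$. Thus both sides of the formula are
	infinite.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The direct sum decomposition that is derived from orthogonality in \cite{LSA} now
follows by counting dimensions. If $\vphi\in\Ssf$ has finite dimension, it has
finitely many ergodic components $\psi_1,\ldots,\psi_r$, and
$V_\vphi\subseteq\sum_iV_{\psi_i}$ by linearity. Since
$\dim(V_\vphi)=\sum_i\dim(V_{\psi_i})$, we obtain $V_\vphi=\bigoplus_iV_{\psi_i}$.
\end{remark}

Finally, we recover the classical statements, \cite[Cor.~8, 15]{LSA}. Let
$\Delta$ be a finite alphabet, $\sigma$ the left-shift, and $P$ a probability
measure on $\Delta^\N$. Its process dimension is the dimension of the real span
of the measures $P\bigl([u]\cap\sigma^{-m}(\,\cdot\,)\bigr)$, where $[u]$ is the
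cylinder set of $u\in\Delta^m$, $m\in\N_0$. For a shift-invariant measure on
$\Delta^\Z$, it is the dimension of the restriction to positive times.

\begin{corollary}
For a finite alphabet\/ $\Delta$, process dimension is a weak-$*$ lower
semi-continuous function on the probability measures on\/ $\Delta^\N$. If\/ $P$
is a shift-invariant probability measure on\/ $\Delta^\N$ or\/ $\Delta^\Z$ with
ergodic decomposition\/ $\nu$, then\/ $\dim(P)=\sum_{\mu\in\supp(\nu)}\dim(\mu)$.
\end{corollary}
\begin{proof}
For $\A=\C^\Delta$, the states on $\Af$ are the probability measures on
$\Delta^\N$. Both notions of dimension equal the rank of the real matrix
$\bigl(P([uw])\bigr)_{u,w}$, which is the same over $\mathbb{R}$ and $\C$. Hence
Theorems~\ref{thm:lsc} and~\ref{thm:ergdecomp} apply. The two-sided case follows
because restriction to positive times is an affine homeomorphism between the sets
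of shift-invariant probability measures on $\Delta^\Z$ and on $\Delta^\N$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BR}
O.~Bratteli and D.~W. Robinson.
\emph{Operator Algebras and Quantum Statistical Mechanics~1}.
Springer, second edition, 1987.

\bibitem{CarlylePaz}
J.~W. Carlyle and A.~Paz.
Realizations by stochastic finite automata.
\emph{J. Comput. System Sci.}, 5:26--40, 1971.

\bibitem{Debowski}
{\L}.~D\k{e}bowski.
A general definition of conditional information and its application to ergodic decomposition.
\emph{Statist. Probab. Lett.}, 79:1260--1268, 2009.

\bibitem{FLW}
M.~Fanizza, J.~Lumbreras, and A.~Winter.
Quantum theory in finite dimension cannot explain every general process with finite memory.
arXiv:2209.11225, 2022.

\bibitem{Fannes}
M.~Fannes, B.~Nachtergaele, and R.~F. Werner.
Finitely correlated states on quantum spin chains.
\emph{Comm. Math. Phys.}, 144:443--490, 1992.

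\bibitem{Jaeger}
H.~Jaeger.
Observable operator models for discrete stochastic time series.
\emph{Neural Computation}, 12(6):1371--1398, 2000.

\bibitem{LSA}
W.~L\"ohr, A.~Szko{\l}a, and N.~Ay.
Process dimension of classical and non-commutative processes.
arXiv:1108.3984, 2011.

\bibitem{Ruelle}
D.~Ruelle.
\emph{Statistical Mechanics: Rigorous Results}.
Benjamin, 1969.

\bibitem{SJ}
A.~Sch\"onhuth and H.~Jaeger.
Characterization of ergodic hidden Markov sources.
\emph{IEEE Trans. Inform. Theory}, 55(5):2107--2118, 2009.

\bibitem{Wang}
H.~Wang.
Quantum time series theory: Stationary processes, memory spectra, and measurement records.
arXiv:2611.23809, 2026.

\end{thebibliography}

\end{document}
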